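# Optimal Sample Complexity for Hierarchically Rank Structured Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a covariance matrix whose entries are values of an asymptotically smooth kernel at $n$ points in $d$ dimensions. Armstrong, Damle and Otto recently showed that an $\mathcal H$-matrix estimator attains relative Frobenius error $\epsilon$ from $O(\epsilon^{-2}L\max\{p,\log^d(n/\epsilon)\})$ samples, where $L$ is the depth of the cluster tree and $p$ is its leaf size. Under the same hypotheses, we show that least squares over a cone of positive semidefinite $\mathcal H$-matrices needs only $O(\epsilon^{-2}\log^d(n/\epsilon)+\epsilon^{-4})$ samples, for every point set. When $L$ and $p$ are $O(\log^d n)$, as on a uniform grid, the term $\epsilon^{-4}$ can be dropped. We also prove matching minimax lower bounds. They determine the risk up to constant factors on uniform grids and, in the small-sample regime, in the worst case over point sets of a given depth.

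## 1 Introduction

What does each level of a cluster tree cost in samples? Hierarchical matrices describe interactions one spatial scale at a time, and their complexity bounds usually carry a factor for the number of scales. The same is true of the statistical theory of Armstrong, Damle and Otto [2]. Their estimator, HCov, projects well-separated blocks of the sample covariance onto polynomial spaces. For asymptotically smooth kernels, their main result [2, Theorem 3.1] guarantees relative error $\epsilon$ once

$$m\gtrsim \frac{L\,\max\{p,\ \log^d(n/\epsilon)\}}{\epsilon^2}.\tag{1.1}$$

Here $m$ is the sample size, and we have optimized over the hyperparameters $k$ and $\eta$ of HCov. On a uniform grid with $\epsilon$ fixed, (1.1) asks for $\log^{d+1}n$ samples. On strongly graded point sets it can ask for $n$ samples or more. No lower bound is given in [2], and the error bound does not cover the positive definite variant RSCov proposed there.

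This paper determines how the sample size must depend on the depth. With no additional assumption, we construct a positive semidefinite estimator for which it suffices that

$$m\gtrsim \frac{\log^d(n/\epsilon)}{\epsilon^2}+\min\left\{\frac{p+\sqrt{L\log^d(n/\epsilon)}}{\epsilon^2},\ \frac1{\epsilon^4}\right\}\tag{1.2}$$

(Theorem 3.1). Thus the depth is free until it reaches $\log^d n$. It then enters through its square root, and eventually it stops mattering. Theorem 4.1 shows that all three regimes are intrinsic to the problem. Proposition 4.2 gives a point set on which HCov needs $\sqrt n$ samples under every choice of hyperparameters, while (1.2) asks for $O(\log n)$.

## 2 Background

We first review earlier estimators and the tools that we borrow, and then construct the trees used in this paper.

### 2.1 Regularized Covariance Estimators

Three lines of work are relevant besides [2].

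1. *Hierarchical and wavelet compression.* Dölz [9] projects the sample covariance onto $\mathcal H^2$-matrix spaces over quasi-uniform meshes, and measures the sampling error against a Sobolev norm of the kernel. Harbrecht et al. [10] use wavelet tapering for pseudodifferential covariance operators.
2. *Decay and sparsity.* Cai, Zhang and Zhou [6] found the minimax rates for bandable matrices, and Al-Ghattas et al. [1] treated banded and sparse operators. Chen and Sanz-Alonso [7] estimate approximately sparse precision matrices from polylogarithmically many samples. Asymptotic smoothness does not imply these structures.
3. *Positivity as a regularizer.* Slawski, Li and Hein [14] showed that a semidefinite constraint can replace an explicit penalty in trace regression.

Blockwise polynomial projection is taken from [2, 9], and the Taylor argument in Lemma 3.1 follows [2, 4]. Randomly shifted trees are due to Arora [3]. Our splitting of the sampling noise adapts the nonstandard form of [5] and the paraproducts of [8]. We also use determinantal measures [12], the classical $TT^*$ method, and the stopping-time proof of the Carleson embedding theorem. The lower bounds use Assouad's lemma, as in [6].

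### 2.2 Hierarchical Rank Structure

Let $r_1,\dots,r_n\in[-1,1)^d$ be distinct, with $n\ge2$, and let $\gamma$ be the constant in Assumption 3.1 below. Put $\nu=\lceil4d\gamma\rceil$ and fix an integer $k$ with

$$2^k\ge 2d(\nu+1)n^2.\tag{2.1}$$

Unless stated otherwise, constants hidden by $\lesssim$ and $\asymp$ depend only on $d$ and on the constants $c,\gamma$ of Assumption 3.1.

Given a shift $s\in[0,2)^d$, take $s+[-3,1)^d$ as the cube of level $0$ and bisect it indefinitely. Cubes of level $\ell$ have side $h_\ell=2^{2-\ell}$. A *cell* is a cube of this tree that contains a data point. We use the same letter for a cell and for its set of indices, but cells of different levels always count as different.

**Definition 2.1.** Two cells of level $\ell$ are *near* if the sup-norm distance between their cubes is less than $\nu h_\ell$. A *leaf* is an ordered pair $(I,J)$ of cells of the same level that are not near, but whose parents are near.

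The blocks $I\times J$ of the leaves partition the off-diagonal entries of an $n\times n$ matrix. The entries not covered by leaves of level at most $\ell$ are partitioned by the near pairs of level $\ell$. Each cell occurs in a bounded number of leaves and near pairs. Hence, for a sum over any collection of such pairs,

$$\sum_{(I,J)}|x_Iy_J|\lesssim\Big(\sum_Ix_I^2\Big)^{1/2}\Big(\sum_Jy_J^2\Big)^{1/2}.\tag{2.2}$$

**Lemma 2.1.** *Let $s$ be uniformly random. With probability at least $1/2$, the two cells of every leaf of level $\ell\ge k$ have the same ancestor at level $\ell-k$.*

*Proof.* For data points $x\ne y$, let $\ell_*$ be the largest $\ell$ with $\|x-y\|_\infty\le2(\nu+1)h_\ell$. The leaf containing this pair has level at most $\ell_*$. If $\ell_*>k$, the probability that $x$ and $y$ are separated at level $\ell_*-k$ is at most $d\|x-y\|_\infty/(2^kh_{\ell_*})\le2d(\nu+1)2^{-k}$. Sum over the at most $n^2/2$ pairs and use (2.1). ∎

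This property can be checked from the points alone. From now on we fix a shift that has it.

## 3 A Positive Semidefinite $\mathcal H$-Matrix Estimator

### 3.1 Problem Formulation

The model is that of [2]. The points lie in a set $\Omega\subseteq[-1,1)^d$, and $C(i,j)=\mathcal C(r_i,r_j)$ for a positive semidefinite kernel $\mathcal C$ on $\Omega$. We observe independent vectors $X_1,\dots,X_m\sim\mathcal N(0,C)$ and write

$$S=\frac1m\sum_{s=1}^mX_sX_s^{\mathsf T},\qquad \|\mathcal C\|_\infty=\sup_{x\in\Omega}\mathcal C(x,x).$$

**Assumption 3.1** (asymptotic smoothness [2]). The kernel $\mathcal C$ extends to a function on $[-1,1)^d\times[-1,1)^d$ that is analytic off the diagonal. For all $x\ne y$ in $\Omega$ and all multi-indices $\alpha$,

$$\max\{|\partial_x^\alpha\mathcal C(x,y)|,\ |\partial_y^\alpha\mathcal C(x,y)|\}\le c\,\frac{|\alpha|!\,\gamma^{|\alpha|}\,\|\mathcal C\|_\infty}{\|x-y\|_2^{|\alpha|}}.$$

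For $L\ge1$, let $p=p(L)$ be the largest number of data points in a half-open, axis-parallel cube of side $2^{2-L}$. Up to a factor $2^d$, this is the leaf size of the depth-$L$ tree in [2].

### 3.2 Estimation via Pruned Polynomial Approximation

We modify the polynomial spaces of HCov by rounding the points and discarding directions with very small singular values.

Let $I$ be a cell of level $\ell$, and let $x_I$ be its first data point. For $i\in I$, let $\tilde r_i$ be the first data point of the level-$(\ell+k)$ cell containing $r_i$. Define

$$z_i=\frac{\tilde r_i-x_I}{2h_\ell}\in[-\tfrac12,\tfrac12]^d,\qquad \Phi_I=[z_i^\alpha]_{i\in I,\ |\alpha|<k}.$$

Let $V_I$ be the span of the indicator vector $\mathbf 1_I$ and the left singular vectors of $\Phi_I$ with singular value at least $2^{-k}$. Then $\dim V_I\le k^d$, and the vectors in $V_I$ are constant on cells of level $\ell+k$. We regard $V_I$ as a subspace of $\mathbb R^n$, with orthogonal projector $P_I$. The map

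$$\Pi A=\operatorname{Diag}(A)+\sum_{\text{leaves }(I,J)}P_IAP_J$$

is the Frobenius-orthogonal projection onto a space $\mathcal H$ of $\mathcal H$-matrices of rank at most $k^d$. Let $\mathcal H_+$ be the cone of symmetric positive semidefinite matrices in $\mathcal H$. Our estimator is

$$\widehat C=\operatorname*{arg\,min}_{A\in\mathcal H_+}\|A-S\|_{\mathrm F}.\tag{3.1}$$

The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Under Assumption 3.1, $\|C-\Pi C\|_{\mathrm F}\le2^{d+2-k}cn\|\mathcal C\|_\infty$, and $\operatorname{dist}(C,\mathcal H_+)^2\lesssim n^34^{-k}\|\mathcal C\|_\infty^2$.*

**Lemma 3.2.** *For a cell $R$, let $\mathcal D(R)$ consist of $R$ and its descendants at most $3k$ levels below it. Every symmetric matrix $\Sigma$ satisfies*

$$\sum_{I\in\mathcal D(R)}\operatorname{tr}(P_I\Sigma)^2\lesssim k^d\|\Sigma\|_{\mathrm F}^2.$$

A single level of the tree can already contribute of order $k^d\|\Sigma\|_{\mathrm F}^2$ to this sum. The lemma says that, after pruning, $3k$ levels cost no more than one, wherever the points lie.

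### 3.3 Error Analysis

**Theorem 3.1.** *Under Assumption 3.1 and (2.1), for every point set and all $m,L\ge1$,*

$$\mathbb E\|\widehat C-C\|_{\mathrm F}^2\lesssim n^34^{-k}\|\mathcal C\|_\infty^2+\frac{k^d+\min\big\{p(L)+\sqrt{Lk^d},\ \sqrt m\big\}}{m}\,\|C\|_{\mathrm F}^2.\tag{3.2}$$

*Consequently, let $\epsilon\in(0,1)$ and $k=\lceil\log_2(Kn^2/\epsilon)\rceil$, where $K=K(c,d,\gamma)$ is large enough. Then (1.2), with a large enough constant, ensures*

$$\mathbb E\|\widehat C-C\|_{\mathrm F}^2\le\epsilon^2\big(\|\mathcal C\|_\infty^2+\|C\|_{\mathrm F}^2\big).$$

*Proof.* See Appendix B. ∎

The error criterion is the one used in [2]. We comment on each part of (3.2).

- *Regularization bias.* The first term is the only one that uses Assumption 3.1. It decays exponentially in $k$ and does not involve $L$.
- *Sample complexity.* If $L,p\lesssim k^d$, the second term has order $k^d\|C\|_{\mathrm F}^2/m$, which improves on [2] by a factor $L$. This covers quasi-uniform point sets, and more generally all point sets whose minimum separation is an inverse polynomial in $n$. The estimator does not depend on $L$, so (3.2) may be minimized over $L$.
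- *Dependence on tree depth.* The mean of the field over a tight cluster can correlate with $k^d$ new variables at every coarser level. Estimating these correlations is a regression problem with $Lk^d$ predictors, and this produces the term $\sqrt{Lk^d}$.
- *Positivity.* Predictors cannot explain more than the total variance of the response. The constraint in (3.1) enforces this, and it caps the depth term at $\sqrt m$. The cheaper linear estimator $\Pi S$ satisfies (3.2) with the minimum replaced by $p+\sqrt{Lk^d}$ (Lemmas 3.1 and B.1).

## 4 Lower Bounds

For a point set $\mathcal X$, define the minimax risk

$$\mathcal R_m(\mathcal X)=\inf_{\widetilde C}\ \sup_{\mathcal C}\ \frac{\mathbb E\|\widetilde C-C\|_{\mathrm F}^2}{\|\mathcal C\|_\infty^2+\|C\|_{\mathrm F}^2}.$$

The infimum is over all estimators. The supremum is over nonzero positive semidefinite kernels that satisfy Assumption 3.1 on the whole cube $\Omega=[-1,1)^d$.

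**Theorem 4.1.** *Let $c>0$ and $\gamma\ge4\sqrt d$, and let $n=N^d$ be sufficiently large in terms of $c$ and $d$.*

*(a) If $\mathcal X$ is the uniform grid with $N$ points per side, then for every $m\ge1$,*

$$\mathcal R_m(\mathcal X)\asymp\min\Big\{1,\ \frac{\min\{n,\log^d(nm)\}}m\Big\}.$$

*(b) If $L\ge8\log_2n$ and $m\le n^{1/16}$, then*

$$\sup_{|\mathcal X|=n,\ p(L)=1}\mathcal R_m(\mathcal X)\asymp\min\Big\{1,\ \frac{\log^dn+\sqrt{\min\{L\log^dn,\ m\}}}m\Big\}.$$

*Proof.* See Appendix C. ∎

Taking $L$ large in (b) shows that the term $\epsilon^{-4}$ in (1.2) cannot be improved by any estimator. The kernels in the proof contain a white-noise term $\mathbf 1\{x=y\}$, which Assumption 3.1 permits, and their variance lies between $1$ and $2$ everywhere.

Our last result shows that no analysis of HCov itself could give (1.2).

**Proposition 4.2.** *Let $d=1$, $\Omega=[-1,1)$, $r_i=2^{-i}$ and $\mathcal C(x,y)=\mathbf 1\{x=y\}+n^{-1/2}$. For every choice of its hyperparameters, the HCov estimate satisfies*

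$$\mathbb E\|\widehat C_{\mathrm{HM}}-C\|_{\mathrm F}^2\ge\frac{\sqrt n\,(n-1)}{2m},\qquad\text{while}\qquad\|\mathcal C\|_\infty^2+\|C\|_{\mathrm F}^2\le4n+4.$$

*Proof.* HCov projects $S$ orthogonally onto a fixed space. This space contains the indicator of each of its leaf blocks, and every matrix supported on its bottom-level blocks.

The dyadic intervals $[2^{-i},2^{1-i})$ and $[0,2^{-i})$ touch, so neither they nor their ancestors form an admissible pair. The block $\{i\}\times\{j:j>i\}$ is therefore a union of leaf blocks, or lies inside a bottom-level block. Its normalized indicator $H_i$ thus belongs to the space.

The matrices $H_1,\dots,H_{n-1}$ are orthonormal. A product of two centered jointly Gaussian variables has variance at least the product of their variances, so $\operatorname{Var}\langle S,H_i\rangle\ge(n-i)n^{-1/2}/m$. Summing over $i$ gives the first claim. The second follows from $\|C\|_{\mathrm F}\le2\sqrt n$. ∎

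## 5 Conclusions

Asymptotic smoothness alone makes $O(\log^dn)$ samples sufficient for any fixed relative Frobenius accuracy, on every point set, and this order is necessary on a uniform grid. Very deep trees can slow the decay of the squared error from $m^{-1}$ to $m^{-1/2}$, but no further.

These results are statistical, and we report no experiments. The estimator (3.1) solves a convex semidefinite program, for which we have not given a near-linear-time algorithm. Our lower bounds require $\gamma\ge4\sqrt d$, and they do not address the dependence on $p$ or the constants' dependence on $\gamma$.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Fix a leaf $(I,J)$ of level $\ell$ and a data point $y$ in $J$, so that $\|x_I-y\|_2\ge\nu h_\ell$. Expand $\mathcal C(\cdot,y)$ about $x_I$ in the variable $(x-x_I)/(2h_\ell)$. Since $|\alpha|!/\alpha!\le d^{|\alpha|}$ and $\nu\ge4d\gamma$, the Taylor coefficients satisfy

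$$|a_\alpha|\le c\|\mathcal C\|_\infty2^{-|\alpha|},\qquad\sum_\alpha|a_\alpha|\le\kappa:=2^dc\|\mathcal C\|_\infty.$$

By analyticity along the segment from $x_I$ to $r_i$, the series represents $\mathcal C(r_i,y)$ for every $i\in I$.

Each monomial of degree at least $k$ is bounded by $2^{-k}$ on $[-\frac12,\frac12]^d$. Replacing $r_i$ by $\tilde r_i$ changes each monomial by at most $|\alpha|2^{1-|\alpha|}2^{-k-1}\le2^{-k}$. Thus, with $a=(a_\alpha)_{|\alpha|<k}$,

$$|\mathcal C(r_i,y)-(\Phi_Ia)_i|\le2^{-k}\kappa.$$

Moreover $\Phi_Ia$ is within $2^{-k}\|a\|_2\le2^{-k}\kappa$ of $V_I$. So each column of $C(I,J)$ is within $2^{1-k}\kappa|I|^{1/2}$ of $V_I$. The same argument applies to the rows. The block error is therefore at most $2^{2-k}\kappa(|I||J|)^{1/2}$, and summing squares proves the first claim.

For the second claim, put $\delta=\|C-\Pi C\|_{\mathrm F}$. The matrix $\Pi C+\delta\,\mathrm{Id}$ lies in $\mathcal H_+$ and is within $(1+\sqrt n)\delta$ of $C$. ∎

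For a descendant $J$ of $I$, including $J=I$, put $\mu_I(J)=\sum_{i\in J}P_I(i,i)$.

**Lemma A.1.** *There is $U\lesssim k^d$ such that $\sum_{j=0}^{3k}\mu_I(J_j)\le U$ for every path $I=J_0\supseteq J_1\supseteq\cdots$ in the tree.*

*Proof.* We have $\mu_I(J_0)\le k^d$. For $j\ge k$ we have $\mu_I(J_j)\le1$, because the vectors in $V_I$ are constant on $J_k$. Work in $\mathbb R^I$, and put $j_i=\max\{j\le k:i\in J_j\}$ and $D=\operatorname{diag}(j_i)$. It remains to bound

$$\sum_{j=1}^k\mu_I(J_j)=\operatorname{tr}(DP_I).$$

Let $t_i$ be the first coordinate of $z_i$, and let $a$ be its common value on $J_k$. Set $b_i=(t_i-a)/(1-at_i)$. Then $|b_i|\le\frac43\,2^{-j_i-1}\le2^{-j_i}$. Define

$$K(i,i')=4^k\sum_{\alpha_1\ge0}\ \sum_{0\le\alpha_2,\dots,\alpha_d<k}z_i^\alpha z_{i'}^\alpha,\qquad K'(i,i')=b_ib_{i'}K(i,i').$$

Then $K\succeq4^k\Phi_I\Phi_I^{\mathsf T}$ and $\operatorname{tr}K\le4^k(4/3)^dn$. The sum over $\alpha_1$ equals $(1-t_it_{i'})^{-1}$, and

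$$\frac{1-b_ib_{i'}}{1-t_it_{i'}}=\frac{1-a^2}{(1-at_i)(1-at_{i'})}.$$

Hence $K-K'$ is positive semidefinite, with rank at most $k^{d-1}$.

Let $\varphi(M)=\mathrm{Id}-(\mathrm{Id}+M)^{-1}$, which is operator monotone on positive semidefinite matrices. By the definition of $V_I$, there is a vector $v$ with $\|v\|_2\le1$ and $P_I\preceq2\varphi(K)+vv^{\mathsf T}$. The difference $\varphi(K)-\varphi(K')$ lies between $0$ and $\mathrm{Id}$ and has rank at most $k^{d-1}$. Since $0\preceq D\preceq k\,\mathrm{Id}$,

$$\operatorname{tr}(DP_I)\le2\operatorname{tr}(D\varphi(K'))+2k^d+k.$$

Draw a random subset $Y\subseteq I$ with probability $\det K'(Y,Y)/\det(\mathrm{Id}+K')$. These probabilities sum to one by the expansion in principal minors. Cramer's rule gives $\Pr(i\in Y)=\varphi(K')(i,i)$. Also $\det K'(Y,Y)\le4^{-\sum_{i\in Y}j_i}\det K(Y,Y)$. By Jensen's inequality and the rank bound,

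$$4^{\operatorname{tr}(D\varphi(K'))}\le\mathbb E\,4^{\sum_{i\in Y}j_i}\le\frac{\det(\mathrm{Id}+K)}{\det(\mathrm{Id}+K')}\le(1+\operatorname{tr}K)^{k^{d-1}}.$$

Since $n\le2^k$, it follows that $\operatorname{tr}(D\varphi(K'))\lesssim k^d$. ∎

*Proof of Lemma 3.2.* It suffices to bound the spectral norm of the Gram matrix $\Gamma(I,J)=\operatorname{tr}(P_IP_J)$, indexed by $\mathcal D(R)$. Let $T(I,J)=\mu_I(J)$ if $J$ is $I$ or a descendant of $I$, and let $T(I,J)=0$ otherwise. Then $0\le\Gamma\le T+T^{\mathsf T}$ entrywise.

The entry $(TT^{\mathsf T})(I,I')$ vanishes unless one cell descends from the other. If $I'$ descends from $I$, Lemma A.1 gives

$$(TT^{\mathsf T})(I,I')=\sum_{i\in I'}P_I(i,i)\sum_{J\ni i}T(I',J)\le U\mu_I(I').$$

So $TT^{\mathsf T}\le U(T+T^{\mathsf T})$ entrywise. All entries are nonnegative, so $\|T\|_2^2\le2U\|T\|_2$, and therefore $\|\Gamma\|_2\le4U$. ∎

## Appendix B. Proof of Theorem 3.1

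Put $W=S-C$, and let $X\sim\mathcal N(0,C)$. We use four standard facts.

- **Gaussian moments.** For orthogonal projectors $P,P'$ and any matrix $H$,
$$\mathbb E\|PWP'\|_{\mathrm F}^2\le\tfrac2m\operatorname{tr}(PC)\operatorname{tr}(P'C),\qquad\operatorname{Var}\langle W,H\rangle\le\tfrac2m\operatorname{tr}(HCH^{\mathsf T}C).\tag{B.1}$$
- **Hypercontractivity** [11, Chapter 5]. A polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$. By Minkowski's inequality, a vector $\xi$ of such polynomials satisfies $\mathbb E\|\xi\|_2^4\le81(\mathbb E\|\xi\|_2^2)^2$.
- **Doob's inequality.** Let $f\ge0$ be a function on index pairs. Let $f^*(i,j)$ be its largest average over a block $I\times J\ni(i,j)$, where $I,J$ are cells of the same level. For $q>1$, $\sum(f^*)^q\le(\frac q{q-1})^q\sum f^q$.
- **Móricz's inequality** [13, Theorem 1]. Let $s_t$ be arbitrary random variables, $g_t\ge0$ and $a>1$. If $\mathbb E|\sum_{t\in\mathcal I}s_t|^4\le(\sum_{t\in\mathcal I}g_t)^a$ for every interval $\mathcal I$, then $\mathbb E\max_u|\sum_{t\le u}s_t|^4\le K_a(\sum_tg_t)^a$, where $K_a$ depends only on $a$.

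A cell of level $bk$ is called a *major cell of generation $b$*. Let $E_b$ be the orthogonal projector that averages over each cell of generation $b$. We consider only generations up to some $B$ with $E_B=\mathrm{Id}$. For a major cell $R$ of generation $b$, let $\mathrm{Id}_R$ be the coordinate projector onto $R$, and put

$$e_R=|R|^{-1/2}\mathbf 1_R,\qquad F_R=\mathrm{Id}_R(E_{b+3}-E_b),\qquad D_R=\mathrm{Id}_R(E_{b+3}-E_{b+2}).$$

The projectors $D_R$ are mutually orthogonal. So are the projectors $F_R$ whose generations lie in one residue class modulo $3$. Consequently

$$\sum_R\|D_RCD_R\|_{\mathrm F}^2\le\|C\|_{\mathrm F}^2,\qquad\sum_R\|F_RCF_R\|_{\mathrm F}^2\le3\|C\|_{\mathrm F}^2.\tag{B.2}$$

### B.1 The Linear Estimator

**Lemma B.1.** $\ \mathbb E\|\Pi W\|_{\mathrm F}^2\lesssim(k^d+p+\sqrt{Lk^d})\|C\|_{\mathrm F}^2/m$.

*Proof.* The diagonal and the leaves of level above $L$ fill the near pairs of level $L$. By (B.1) and (2.2), their contribution is at most a constant times

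$$\frac1m\sum_{I\text{ of level }L}(\operatorname{tr}C(I,I))^2\le\frac pm\|C\|_{\mathrm F}^2.$$

For a cell $I$ of level $1\le\ell\le L$, let $R=R(I)$ be its ancestor of generation $b=\max\{0,\lfloor\ell/k\rfloor-1\}$. By Lemma 2.1, $R(I)=R(J)$ for every leaf $(I,J)$. Since $\ell+k<(b+3)k$, we have $P_I=P_I(e_Re_R^{\mathsf T}+F_R)$. Therefore $\operatorname{tr}(P_IC)=\mathbb E\|P_IX\|_2^2\le2u_I+2v_I$, where

$$u_I=\frac{|I|}{|R|}e_R^{\mathsf T}Ce_R=|I|\operatorname{avg}_{R\times R}C,\qquad v_I=\operatorname{tr}(P_IF_RCF_R).$$

We have three bounds.

- Lemma 3.2 and (B.2) give $\sum_Iv_I^2\lesssim k^d\|C\|_{\mathrm F}^2$.
- On a single level, $\sum_Iu_I^2\le\sum_R(e_R^{\mathsf T}Ce_R)^2\le\|C\|_{\mathrm F}^2$. Over all $L$ levels, $\sum_Iu_I^2\le L\|C\|_{\mathrm F}^2$.
- The leaf blocks are disjoint, and $I\times J\subseteq R\times R$. Doob's inequality gives $\sum_{(I,J)}u_Iu_J=\sum_{(I,J)}|I||J|(\operatorname{avg}_{R\times R}C)^2\le4\|C\|_{\mathrm F}^2$.

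By (B.1), the leaves of level at most $L$ contribute at most $\frac8m\sum_{(I,J)}(u_I+v_I)(u_J+v_J)$. Apply the third bound to the terms $u_Iu_J$, and (2.2) to the others. ∎

### B.2 Splitting the Noise

For a major cell $R$ of generation $b$, let $\mathcal M_R$ be the space of vectors $v$ supported on $R$ with $E_{b+2}v=0$. It contains the range of $D_R$. Also $\mathcal M_{R'}\subseteq\mathcal M_R$ whenever $R'$ is a major descendant of $R$.

**Lemma B.2.** *If $A\in\mathcal H$ and $v\in\mathcal M_R$, then $Av$ is supported on $R$.*

*Proof.* Let $j\notin R$ and $i\in R$. By Lemma 2.1, the leaf containing $(j,i)$ has level $\ell<(b+1)k$. Since $\ell+k<(b+2)k$, row $j$ of $A$ is constant on the generation-$(b+2)$ cell containing $i$. The vector $v$ sums to zero on each such cell, so $(Av)_j=0$. ∎

**Lemma B.3.** *(i) Let $R$ have generation $b$. Let $\xi,\zeta$ be random vectors that are supported on $R$ and constant on cells of generation $b+3$. Suppose their entries are polynomials of degree at most two in jointly Gaussian variables. Then*

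$$\mathbb E\|\Pi(\xi\zeta^{\mathsf T})\|_{\mathrm F}^2\lesssim k^d\,\|\mathbb E\xi\xi^{\mathsf T}\|_{\mathrm F}\,\|\mathbb E\zeta\zeta^{\mathsf T}\|_{\mathrm F}.$$

*(ii) If $G_R=F_RG_RF_R$ for each major cell $R$, then $\|\Pi\sum_RG_R\|_{\mathrm F}^2\le3\sum_R\|\Pi G_R\|_{\mathrm F}^2$.*

*Proof.* (i) The block $R\times R$ is partitioned by leaves with both cells in $\mathcal D(R)$, together with near pairs of level $(b+3)k$. On such a near pair $\xi\zeta^{\mathsf T}$ is constant, so $\Pi$ leaves it unchanged. Hence

$$\|\Pi(\xi\zeta^{\mathsf T})\|_{\mathrm F}^2=\sum_{(I,J)}\|P_I\xi\|_2^2\|P_J\zeta\|_2^2,$$

where the sum runs over the pairs of this partition. By Cauchy–Schwarz and hypercontractivity, each term has mean at most $81\operatorname{tr}(P_I\mathbb E\xi\xi^{\mathsf T})\operatorname{tr}(P_J\mathbb E\zeta\zeta^{\mathsf T})$. Apply (2.2) and Lemma 3.2.

(ii) The matrix $\Pi G_R$ is supported on $R\times R$, so distinct cells of one generation give orthogonal terms. Suppose the generation of $R'$ exceeds that of $R$ by at least $3$. Then $G_R$ is constant on $R'\times R'$, and so is $\Pi G_R$. The matrix $G_{R'}$ is supported on $R'\times R'$ and has entry sum zero. Therefore $\langle\Pi G_R,\Pi G_{R'}\rangle=\langle\Pi G_R,G_{R'}\rangle=0$. Splitting the generations modulo $3$ proves the claim. ∎

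Define

$$\zeta_R=D_RWe_R,\qquad\Lambda(A)=\sum_Re_R^{\mathsf T}A\zeta_R,\qquad W_0=E_2WE_2+\sum_RD_RW(2F_R-D_R).$$

**Lemma B.4.** *Every symmetric $A\in\mathcal H$ satisfies $\langle A,W\rangle=\langle A,W_0\rangle+2\Lambda(A)$. Moreover, $\mathbb E\|\Pi W_0\|_{\mathrm F}^2\lesssim k^d\|C\|_{\mathrm F}^2/m$.*

*Proof.* Telescoping $E_bWE_b$ over $b\ge2$, and using the symmetry of $A$ and $W$, we obtain

$$\langle A,W\rangle=\operatorname{tr}(AE_2WE_2)+\sum_{b\ge0}\ \sum_{R\text{ of generation }b}\operatorname{tr}\big(AD_RW(E_{b+3}+E_{b+2})\big).$$

Lemma B.2 gives $AD_R=\mathrm{Id}_RAD_R$. So in the last trace we may replace $E_{b+3}+E_{b+2}$ by

$$(E_{b+3}+E_{b+2})\mathrm{Id}_R=2F_R-D_R+2e_Re_R^{\mathsf T}.$$

This proves the identity.

The matrix $D_RW(2F_R-D_R)$ is a centered average of $m$ independent copies of $\xi\zeta^{\mathsf T}$, with $\xi=D_RX$ and $\zeta=(2F_R-D_R)X$. By Lemma B.3(i), its projection has mean squared norm $\lesssim k^d\|F_RCF_R\|_{\mathrm F}^2/m$. Sum these bounds using Lemma B.3(ii) and (B.2). For $E_2WE_2$, apply Lemma B.3(i) to the root with $\xi=\zeta=E_2X$. ∎

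### B.3 Using Positivity

The remaining term $\Lambda$ is the only one that is sensitive to the depth. The next lemma controls it on the cone $\mathcal H_+$.

**Lemma B.5.** *There are a random matrix $G\succeq0$ and a random variable $Z\ge0$ such that, simultaneously for all $A\in\mathcal H_+$,*

$$|\Lambda(A)|\lesssim\big(\|A\|_{\mathrm F}\|C\|_{\mathrm F}\langle A,G\rangle\big)^{1/2}+\|A\|_{\mathrm F}Z.\tag{B.3}$$

*They satisfy*

$$\|\mathbb EG\|_{\mathrm F}\le\frac{4\|C\|_{\mathrm F}}m,\qquad\mathbb E\|\Pi G\|_{\mathrm F}^2\lesssim\frac{k^d\|C\|_{\mathrm F}^2}{m^2},\qquad\mathbb EZ^2\lesssim\frac{\|C\|_{\mathrm F}^2}m.\tag{B.4}$$

*Proof.* **Step 1: chains.** Call the root a *top*. The *chain* of a top $Q$ consists of $Q$ and its major descendants with more than $|Q|/2$ points. These form a path $Q=R_0\supseteq\dots\supseteq R_T$ through consecutive generations. A major cell is a new top if it is not in this chain but its major parent is. Continuing in this way partitions the major cells into chains.

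For a top $Q$ and a matrix $A$, put

$$\beta_Q(A)=|Q|\big(\operatorname{avg}_{Q\times Q}|A(i,j)|^{3/2}\big)^{2/3},\qquad\beta_Q=\beta_Q(C).$$

The maximal tops $Q'$ strictly below $Q$ are disjoint and have $|Q'|\le|Q|/2$. Their blocks $Q'\times Q'$ therefore cover at most half of $Q\times Q$. The uncovered parts are disjoint for different $Q$. Doob's inequality with $f=|A(i,j)|^{3/2}$ and $q=4/3$ gives

$$\sum_Q\beta_Q(A)^2\lesssim\|A\|_{\mathrm F}^2.\tag{B.5}$$

Also $e_Q^{\mathsf T}Ae_Q\le\beta_Q(A)$, and $e_R^{\mathsf T}Ce_R\le2\beta_Q$ for every $R$ in the chain of $Q$. If $\beta_Q=0$, then $\zeta_R=0$ almost surely throughout the chain, and we omit that chain.

**Step 2: one chain.** Fix $A\in\mathcal H_+$ and a chain $R_0,\dots,R_T$ with top $Q$. Put

$$u_t=\mathbf 1_{R_t}/|R_t|,\qquad\xi_t=|Q|^{1/2}D_{R_t}Wu_t=(|Q|/|R_t|)^{1/2}\zeta_{R_t}.$$

Lemma B.2 gives $e_{R_t}^{\mathsf T}A\zeta_{R_t}=e_Q^{\mathsf T}A\xi_t$. For $t\le T-3$, the vector $\xi_t$ agrees with $s_te_Q$ on $R_{t+3}$, where

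$$s_t=|Q|\,f_t^{\mathsf T}Wu_t,\qquad f_t=u_{t+3}-u_{t+2}.$$

Let $Z_Q=\max_{u\le T-3}|\sum_{t\le u}s_t|$, with $Z_Q=0$ if $T<3$.

Let $y=A^{1/2}e_Q$. Let $y_t$ be the orthogonal projection of $y$ onto $A^{1/2}\mathcal M_{R_t}$, and set $y_t=0$ for $t>T$. These subspaces decrease with $t$. Hence $\|y_t\|_2$ is nonincreasing, and

$$\sum_t\|y_t-y_{t+3}\|_2^2=\sum_t\big(\|y_t\|_2^2-\|y_{t+3}\|_2^2\big)\le3\|y\|_2^2.$$

Since $\xi_t\in\mathcal M_{R_t}$, we have $e_Q^{\mathsf T}A\xi_t=\langle y_t,A^{1/2}\xi_t\rangle$.

For $t\le T-3$, write $y_{t+3}=A^{1/2}v$ with $v\in\mathcal M_{R_{t+3}}$. By Lemma B.2, $Av$ is supported on $R_{t+3}$. Therefore

$$\langle y_{t+3},A^{1/2}\xi_t\rangle=\xi_t^{\mathsf T}Av=s_t\,e_Q^{\mathsf T}Av=s_t\|y_{t+3}\|_2^2.$$

It follows that

$$\sum_te_Q^{\mathsf T}A\xi_t=\sum_t\langle y_t-y_{t+3},A^{1/2}\xi_t\rangle+\sum_{t\le T-3}s_t\|y_{t+3}\|_2^2.$$

Apply Cauchy–Schwarz to the first sum and summation by parts to the second. Using $\|y\|_2^2\le\beta_Q(A)$ and $|Q|/|R_t|\le2$, we get

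$$\Big|\sum_te_{R_t}^{\mathsf T}A\zeta_{R_t}\Big|\le\Big(6\beta_Q(A)\sum_t\zeta_{R_t}^{\mathsf T}A\zeta_{R_t}\Big)^{1/2}+\beta_Q(A)Z_Q.$$

Now define

$$G=\sum_Q\beta_Q^{-1}\sum_{R\text{ in the chain of }Q}\zeta_R\zeta_R^{\mathsf T},\qquad Z^2=\sum_QZ_Q^2.$$

Summing over the chains with Cauchy–Schwarz gives

$$|\Lambda(A)|\le\Big(6\langle A,G\rangle\sum_Q\beta_Q(A)\beta_Q\Big)^{1/2}+Z\Big(\sum_Q\beta_Q(A)^2\Big)^{1/2}.$$

By (B.5), this proves (B.3).

**Step 3: moments of $G$.** Since $Ce_Re_R^{\mathsf T}C\preceq(e_R^{\mathsf T}Ce_R)C$, the Gaussian fourth-moment formula gives

$$\mathbb E\zeta_R\zeta_R^{\mathsf T}=\frac1mD_R\big((e_R^{\mathsf T}Ce_R)C+Ce_Re_R^{\mathsf T}C\big)D_R\preceq\frac{4\beta_Q}mD_RCD_R.$$

The Frobenius norm is monotone on positive semidefinite matrices. So the first bound in (B.4) follows from (B.2). The second follows from both parts of Lemma B.3 and (B.2).

**Step 4: moments of $Z$.** Fix a chain and an interval $\mathcal I\subseteq\{0,\dots,T-3\}$. Put $\lambda_t=|R_{t+2}\setminus R_{t+3}|/|Q|$ and $\lambda=\sum_{t\in\mathcal I}\lambda_t\le1$. Every cell of the chain has more than $|Q|/2$ points, so entrywise

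$$|Q|\,|f_t|\le2\cdot\mathbf 1_{R_{t+2}\setminus R_{t+3}}+4\lambda_t\mathbf 1_Q.$$

Thus $\omega=|Q|\sum_{t\in\mathcal I}|f_t|$ satisfies $(\operatorname{avg}_Q\omega^3)^{1/3}\le6\lambda^{1/3}$. Hölder's inequality on $Q\times Q$ gives

$$\sum_{t,t'\in\mathcal I}|f_t^{\mathsf T}Cf_{t'}|\le\operatorname{avg}_{Q\times Q}\big(\omega_i\omega_j|C(i,j)|\big)\le36\lambda^{2/3}\beta_Q/|Q|.$$

We also have $|u_t^{\mathsf T}Cu_{t'}|\le4\beta_Q/|Q|$. Applying (B.1) with $H=|Q|\sum_{t\in\mathcal I}f_tu_t^{\mathsf T}$ yields

$$\mathbb E\Big(\sum_{t\in\mathcal I}s_t\Big)^2\le\frac{2|Q|^2}m\sum_{t,t'\in\mathcal I}(f_t^{\mathsf T}Cf_{t'})(u_t^{\mathsf T}Cu_{t'})\le\frac{288\,\lambda^{2/3}\beta_Q^2}m.$$

By hypercontractivity, the fourth moment is $\lesssim\lambda^{4/3}\beta_Q^4/m^2$. Móricz's inequality with $a=4/3$ gives $\mathbb EZ_Q^4\lesssim\beta_Q^4/m^2$, so $\mathbb EZ_Q^2\lesssim\beta_Q^2/m$. Summing with (B.5) completes the proof. ∎

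### B.4 Completing the Proof

Let $C^\circ$ be the projection of $C$ onto the closed convex cone $\mathcal H_+$. Then $\|C^\circ\|_{\mathrm F}\le\|C\|_{\mathrm F}$, and Lemma 3.1 bounds $\|C-C^\circ\|_{\mathrm F}^2$ by the first term of (3.2).

It remains to bound $t=\|\widehat C-C^\circ\|_{\mathrm F}$. The case $C=0$ is trivial, so by homogeneity we take $\|C\|_{\mathrm F}=1$. Projection onto a closed convex set is firmly nonexpansive, which means that

$$t^2\le\langle W,\widehat C-C^\circ\rangle.\tag{B.6}$$

Since $\widehat C-C^\circ\in\mathcal H$, this gives $t\le\|\Pi W\|_{\mathrm F}$. Lemma B.1 then yields

$$\mathbb Et^2\lesssim(k^d+p+\sqrt{Lk^d})/m.$$

For the depth-free bound, put $g_0=\langle C^\circ,G\rangle\ge0$ and $g_1=\|\Pi G\|_{\mathrm F}$. Then $\|\widehat C\|_{\mathrm F}\le1+t$ and $\langle\widehat C,G\rangle\le g_0+tg_1$. Insert Lemma B.4 into (B.6), and apply (B.3) to both $\widehat C$ and $C^\circ$:

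$$t^2\lesssim t\|\Pi W_0\|_{\mathrm F}+\big((1+t)(g_0+tg_1)\big)^{1/2}+(1+t)Z.$$

The middle term is at most $m^{-1/2}(1+t)+m^{1/2}(g_0+tg_1)$. Absorbing the terms linear in $t$ gives

$$t^2\lesssim\|\Pi W_0\|_{\mathrm F}^2+Z^2+m^{-1}+mg_1^2+m^{-1/2}+m^{1/2}g_0+Z.$$

By Lemma B.4 and (B.4), the first four terms have mean $\lesssim k^d/m$, and the last three have mean $\lesssim m^{-1/2}$. This proves (3.2). The statement about $\epsilon$ follows by substitution. ∎

## Appendix C. Proof of Theorem 4.1

For the upper bounds, apply Theorem 3.1 with $2^k\asymp n^2m$. On the grid, $p(L)=1$ for $L=\lceil\log_2N\rceil+1$. The zero estimator has risk at most $1$, and $S$ has risk at most $2n/m$ by (B.1). Together these give both upper bounds.

### C.1 Preliminaries

Call an entire function $H(x,y)$ *$B$-bounded* if $|H(z,y)|\le B$ whenever $x,y\in[-1,1)^d$, $z\in\mathbb C^d$ and $\|z-x\|_\infty\le\|x-y\|_2/\gamma$. Suppose $H$ is a positive semidefinite kernel that is $\min\{c,1\}$-bounded. By Cauchy's estimates, $\mathcal C=\mathbf 1\{x=y\}+H$ then satisfies Assumption 3.1, with $1\le\|\mathcal C\|_\infty\le2$. All our kernels have this form. We write $f^{\otimes2}$ for the kernel $f(x)f(y)$.

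For an integer $w\ge1$ and $i\in\mathbb Z^d$, define

$$g_i(x)=e^{-\|x-i\|_2^2/w}\prod_{a=1}^d\frac{\sin\pi(x_a-i_a)}{\pi(x_a-i_a)}.$$

On $\mathbb Z^d$, this function equals $1$ at $i$ and $0$ elsewhere.

**Lemma C.1.** *If $\|i-j\|_\infty\le2w$, then $g_i(\rho x+x_0)\,g_j(\rho y+x_0)$ is $e^{6dw}$-bounded for all $\rho>0$ and $x_0\in\mathbb R^d$.*

*Proof.* The condition on $z$ is invariant under dilations and translations. So it suffices to bound $g_i(z)g_j(y)$ with $x,y\in\mathbb R^d$ arbitrary. Write $z=u+\mathrm iv$. Since $\gamma\ge4\sqrt d$, we have $\|z-x\|_2\le\|x-y\|_2/4$. Hence $\|v\|_2\le\|u-y\|_2/3$, and

$$3\|v\|_2^2\le\|u-i\|_2^2+\|i-j\|_2^2+\|y-j\|_2^2.$$

Also $\pi\|v\|_1\le\|v\|_2^2/w+\pi^2dw/4$. Using $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}$, we obtain

$$\log|g_i(z)g_j(y)|\le\pi\|v\|_1+\frac{\|v\|_2^2-\|u-i\|_2^2-\|y-j\|_2^2}w\le\frac{\pi^2dw}4+\frac{2\|i-j\|_2^2}{3w}\le6dw.\qquad∎$$

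**Lemma C.2.** *Let $\mathcal C_\theta$, $\theta\in\{\pm1\}^M$, be kernels of the above form, with matrices $C_\theta$. Suppose that:*

1. *$\|C_\theta-C_{\theta'}\|_{\mathrm F}^2\ge\Delta\cdot\#\{a:\theta_a\ne\theta'_a\}$ for all $\theta,\theta'$;*
2. *flipping one sign changes the law of one sample by at most $1/(2m)$ in Kullback–Leibler divergence;*
3. *the average of $\|C_\theta\|_{\mathrm F}^2$ over $\theta$ is $\lesssim n$.*

*Then $\mathcal R_m\gtrsim M\Delta/n$.*

*Proof.* This is Assouad's argument [15, Chapter 2]. By Pinsker's inequality, neighboring $m$-sample laws are within $1/2$ in total variation. So for uniform $\theta$, any estimator of $\theta$ gets at least $M/4$ signs wrong on average. Rounding $\widetilde C$ to the nearest $C_\theta$ shows that its average squared error is at least $M\Delta/16$. Finally, a supremum of ratios is at least the ratio of the averages. ∎

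We also use the following bound. If $C,C'\succeq C_0\succ0$, then

$$\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,C')\big)\le\tfrac12\|C_0^{-1/2}(C-C')C_0^{-1/2}\|_{\mathrm F}^2.\tag{C.1}$$

Indeed, the two directed divergences sum to $\frac12\operatorname{tr}(C^{-1}(C-C')C'^{-1}(C-C'))$.

### C.2 Uniform Grids

The grid is $\{-1+2i/N:i\in\{0,\dots,N-1\}^d\}$.

**Case $m\le n^{10}$.** Put $w=\lfloor\log n/(24d)\rfloor$ and $q=\min\{w^d,m\}$. Choose $2q$ of the functions $\prod_{j}\sqrt2\cos(\pi a_jx_j)$ with $a\in\{1,\dots,2w\}^d$, and collect them in a vector $\psi(x)$. For large $n$ they are orthogonal on the grid, each with squared norm $n$. The product of one of them at $x$ and one at $y$ is $2^de^{\pi dw}$-bounded, hence $n^{1/4}$-bounded.

For $\Theta\in\{\pm1\}^{q\times q}$ and $\sigma=1/(2\sqrt m)$, set

$$H_\Theta(x,y)=(nq)^{-1/2}\psi(x)^{\mathsf T}M_\Theta\psi(y),\qquad M_\Theta=\begin{pmatrix}\mathrm{Id}&\sigma\Theta^{\mathsf T}\\ \sigma\Theta&\mathrm{Id}+\sigma^2\Theta\Theta^{\mathsf T}\end{pmatrix}.$$

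The entries of $M_\Theta$ are at most $2$ in absolute value, so $H_\Theta$ is $o(1)$-bounded. We check the conditions of Lemma C.2.

1. The off-diagonal blocks give condition 1 with $\Delta=n/(qm)$.
2. The matrix $M_\Theta$ is the covariance of $(Y,\,Y'+\sigma\Theta Y)$ for independent standard Gaussian vectors $Y,Y'$. Flipping one sign changes this law by $2\sigma^2=1/(2m)$ in divergence. A sample is a fixed function of this vector and independent noise, so its divergence is no larger.
3. The average of $\|\Theta\Theta^{\mathsf T}\|_{\mathrm F}^2$ is at most $2q^3$, and $q\le m$. So the average of $\|M_\Theta\|_{\mathrm F}^2$ is $\lesssim q$, and that of $\|C_\Theta\|_{\mathrm F}^2$ is $\lesssim n$.

There are $q^2$ signs, so $\mathcal R_m\gtrsim q/m\asymp\min\{1,\log^d(nm)/m\}$.

**Case $m>n^{10}$.** Rescale the grid to $\{0,\dots,N-1\}^d$, and put $w=\min\{N,\lfloor\log m/(24d)\rfloor\}$. There are $M\asymp nw^d$ unordered pairs of grid points $\{i,j\}$ with $0<\|i-j\|_\infty\le w$. Summing over these pairs, set

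$$H_\theta=\frac1{4\sqrt m}\sum_{\{i,j\}}(g_i+\theta_{ij}g_j)^{\otimes2}.$$

By Lemma C.1, $H_\theta$ is $n^2m^{-1/4}$-bounded, hence $n^{-1/2}$-bounded. This gives condition 3. Flipping $\theta_{ij}$ changes exactly two entries of $C_\theta$, each by $1/(2\sqrt m)$. So condition 1 holds with $\Delta=1/(2m)$, and condition 2 follows from (C.1) with $C_0=\mathrm{Id}$. Hence $\mathcal R_m\gtrsim w^d/m$, which completes part (a).

### C.3 Deep Trees

The grid has $p(L)=1$ and supplies the term $\log^dn$ in part (b). It remains to construct a point set that supplies the square-root term. Put

$$w=\Big\lfloor\frac{\log n}{96d}\Big\rfloor,\qquad T=\lfloor L/4\rfloor,\qquad M=\min\{Tw^d,m\}\le n^{1/16},\qquad q=\lfloor n^{3/4}\rfloor.$$

We will show that $\mathcal R_m\gtrsim\sqrt M/m$.

**The points.** Choose $M$ labels $a=(t,i)$ with $1\le t\le T$ and $i\in\{w,\dots,2w-1\}^d$. Define

$$x_a=4^{-t}i/w,\qquad\phi_a(x)=g_i(4^twx),\qquad\chi_a(x)=g_0(4^twx).$$

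Then $\phi_a(0)=0$, $\chi_a(0)=1$ and $|\chi_a|\le1$.

Place a cluster of $q$ points at each site $x_a$. Place the remaining $n-Mq\ge n/2$ points in a cluster at the origin. Each cluster starts at its site and proceeds in the first coordinate direction with spacing $2^{2-L}$. Distinct sites, including the origin, are at least $2^{-L/2}/w$ apart in the sup norm. Since $2^{L/2}\ge n^4$, we have $p(L)=1$.

The functions $\phi_a$ and $\chi_a$ are $5w2^{L/2}$-Lipschitz in the first coordinate. On each cluster they therefore differ from their values at the site by at most $n^{-2}$.

**Conditioning.** Let $\Psi(a',a)=\phi_a(x_{a'})$, where $a=(t,i)$ and $a'=(t',i')$. If $t'\le t$, then $4^twx_{a'}$ is an integer point, so this entry is $1$ for $a'=a$ and $0$ otherwise.

If $t'=t+j>t$, then $y=4^{-j}i'$ satisfies $|y_1|\le2w4^{-j}$ and $|y_1-i_1|\ge w/2$. Hence

$$|\Psi(a',a)|\le e^{-w/4}\frac{|y_1|}{|y_1-i_1|}\le4^{1-j}e^{-w/4}.$$

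The row and column sums of $|\Psi-\mathrm{Id}|$ are thus at most $\frac43w^de^{-w/4}$, and $\|\Psi-\mathrm{Id}\|_2\le1/4$ for large $n$.

Identify functions with their vectors of values at the data points, and let $\Phi$ be the $n\times M$ matrix with columns $\phi_a$. It follows that the singular values of $\Phi$ lie in $[\sqrt q/2,\,2\sqrt q]$.

**The kernels.** With $\tau^2=\sqrt{n/M}/q$ and $\sigma^2=1/(64m\sqrt n)$, set

$$H_\theta=n^{-1/2}+\tau^2\sum_a\phi_a^{\otimes2}+\sum_a(\tau\phi_a+\theta_a\sigma\chi_a)^{\otimes2}.$$

By Lemma C.1, this kernel is $O(n^{-1/2}+Mn^{-1/4}n^{1/16})$-bounded, and this bound tends to zero. We check the conditions of Lemma C.2.

*Condition 1.* With $\delta=\theta-\theta'$,

$$C_\theta-C_{\theta'}=\tau\sigma\sum_a\delta_a(\phi_a\chi_a^{\mathsf T}+\chi_a\phi_a^{\mathsf T}).$$

At each point of the origin cluster, $\chi_a$ is within $n^{-2}$ of $1$ and $\phi_a$ is within $n^{-2}$ of $0$. The corresponding column therefore has norm at least $\tau\sigma\sqrt q\,\|\delta\|_2/4$. There are at least $n/2$ such columns, so we may take

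$$\Delta\asymp nq\tau^2\sigma^2\asymp\frac n{m\sqrt M}.$$

*Condition 2.* Every $C_\theta$ dominates $C_0=\mathrm{Id}+n^{-1/2}\mathbf 1\mathbf 1^{\mathsf T}+\tau^2\Phi\Phi^{\mathsf T}$. The norm $\|v\|_*=\|C_0^{-1/2}v\|_2$ satisfies

$$\|v\|_*\le\|v\|_2,\qquad\|\mathbf 1\|_*\le n^{1/4},\qquad\|\tau\Phi v\|_*\le\|v\|_2.$$

Let $v=\Psi^{-1}(\chi_a(x_{a'})-1)_{a'}$, so that $\|v\|_2\le3\sqrt M$. The function $\chi_a-1-\sum_{a'}v_{a'}\phi_{a'}$ vanishes at every site and at the origin. Its values at the data points are at most $(1+3M)n^{-2}$ in absolute value. Since $\sqrt M/\tau\le n^{11/64}$,

$$\|\chi_a\|_*\le n^{1/4}+3\sqrt M/\tau+1\le2n^{1/4}.$$

By (C.1), flipping $\theta_a$ gives divergence at most

$$\tfrac12\big(4\sigma\|\tau\phi_a\|_*\|\chi_a\|_*\big)^2\le32\sigma^2\sqrt n=\frac1{2m}.$$

*Condition 3.* We have $C_\theta\preceq\mathrm{Id}+n^{-1/2}\mathbf 1\mathbf 1^{\mathsf T}+3\tau^2\Phi\Phi^{\mathsf T}+2\sigma^2\sum_a\chi_a\chi_a^{\mathsf T}$. Since $M\le m$,

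$$\|C_\theta\|_{\mathrm F}\le2\sqrt n+12\tau^2q\sqrt M+2\sigma^2Mn\lesssim\sqrt n.$$

Lemma C.2 now gives $\mathcal R_m\gtrsim\sqrt M/m$. Since $M\asymp\min\{L\log^dn,m\}$, this proves part (b). ∎
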